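\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cq}{\mathcal{Q}}
\newcommand{\ci}{\mathcal{I}}
\newcommand{\ket}[1]{|#1\rangle}
\DeclareMathOperator{\tr}{tr}

\allowdisplaybreaks

\begin{document}

\title{Beyond the Super-Dense Coding Gain in Symmetric Private Information Retrieval with a Dishonest User and All-but-One Collusion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that entanglement can more than double the capacity of symmetric private information retrieval (SPIR), and that it can raise the capacity even when all communication is classical. The setting is one-round SPIR with $N$ databases, $K\geq3$ messages, classical queries, fixed-length answers, and vanishing error and leakage. Any $N-1$ databases may collude or be eavesdropped, and the user may send arbitrary queries but must learn at most one message. With replicated storage, the classical capacity is $\frac{2}{3N}$. Entangled databases with classical answers achieve every rate below $\frac{2K}{(3K-1)N}$, using an amount of entanglement that does not depend on the message length. Quantum answers double this rate, and thereby outperform every scheme whose only quantum step is the $N$-sum box. For two databases we obtain higher rates. With three messages, the classical capacity is then $\frac13$ and the quantum capacity is at least $\frac{9}{11}$, a gain of at least $\frac{27}{11}$. The gain above two persists with $X$-secure storage when $N-X>4K^2$. The extra gain comes from Bell nonlocality, which the databases use to inject noise according to the validity of a query that none of them can see in full. The exact entangled capacities remain open.
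\end{abstract}

\section{Introduction}

Private information retrieval (PIR) \cite{chor} lets a user obtain one of $K$ messages from $N$ databases while hiding which one. Its capacity is found in \cite{c_pir}. Symmetric PIR (SPIR) \cite{gikm} also hides the remaining messages from the user. If the user follows the protocol, the SPIR capacity is $1-\frac1N$ \cite{c_spir}. It becomes $1-\frac{\max(T,E)}{N}$ when $T$ databases collude and $E$ links are eavesdropped \cite{wang_skoglund}. Storage that reveals nothing to any $X$ databases is studied in \cite{csa}.

In quantum PIR, the databases share entanglement and answer with quantum systems. The capacity is $1$ without collusion \cite{qpir}, and the symmetric capacity is $\min\{1,2(1-\frac TN)\}$ with $T$ colluding databases \cite{qpir_allbutone,qtpir}. The $N$-sum box \cite{nsumbox} recasts the stabilizer constructions behind these results as a classical linear channel. Using it, Aytekin, Nomeir, Vithana and Ulukus \cite{source} treat secure storage, eavesdroppers and collusion together. They achieve the classical rate $1-\frac{X+\max(T,E)}{N}$, and twice that rate, capped at $1$, with quantum answers. Byzantine and unresponsive databases are added in \cite{alliance}. The quantum advantage in these works is that of super-dense coding \cite{dense}, where one qubit does the work of at most two bits. This raises the question of whether a factor of two is all that entanglement can contribute to the capacity of SPIR.

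The answer depends on whether the user is trusted. The capacity results above protect the undesired messages only under correctly formed queries. For example, a user who replaces $e_\theta$ by $e_1+e_2$ in the queries of \cite{source} receives $W_1+W_2$. The original definition of SPIR \cite{gikm} rules this out: whatever queries are sent, the answers may depend on only one message. The distinction between honest and dishonest users is discussed for quantum protocols in \cite{kdw}, and the total communication for one-bit messages with a dishonest user is improved in \cite{psm}.

In this paper, we impose the original definition on the model of \cite{source} and take $\max(T,E)=N-1$. This includes the basic case of two non-colluding databases. We consider one-round schemes with fixed-length answers and vanishing error and leakage. For replicated storage and every $K\geq3$, we prove that the quantum capacity is \emph{strictly larger than twice} the classical capacity. The surplus is present even when the answers are classical, and it needs only a bounded number of entangled states however long the messages are. Both separations extend to $X$-secure storage when $N-X$ is large compared with $K^2$. We know of no earlier separation of either kind for the capacity of SPIR.

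The idea is as follows. Each database measures its entangled qubits at small angles determined by its query. Whenever the $N$ outcomes of a measurement have odd parity, one noise symbol fails to cancel at the user. A cheating user can always splice three honest queries into one. Classically, the spliced query suffers at most three times the honest amount of noise. In the quantum case, angles add and probabilities are their squares, so the factor can exceed three. The main task is to obtain such a factor for \emph{all} cheating queries at once while keeping the honest queries private. We do so by placing the queries on an integer lattice and the honest ones at the vertices of a small centered polytope.

Several ingredients have precedents. The quadratic effect of small angles is the one used by Braunstein and Caves to violate entropic Bell inequalities \cite{bc}, and our classical converse is a relative of their inequality. Following noise along a path of valid queries appears in the study of conditional disclosure of secrets \cite{li_sun}. Coding against a receiver who can ask for sums of messages comes from reductions between oblivious transfers \cite{bcs,bcw}. Nonlocal games are known to raise the capacity of multiple access channels built from those games \cite{leditzky}. Here the links are noiseless, and the game arises from the privacy constraints.

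\section{Preliminaries}

Logarithms are in base two, $[K]=\{1,\ldots,K\}$, and $e_\gamma$ is the unit vector at position $\gamma$. We write $H$ and $I$ for both Shannon and von Neumann quantities, and $h$ for the binary entropy.

\begin{definition}[Closeness]
States $\rho$ and $\sigma$ are $\epsilon$-close if $\frac12\|\rho-\sigma\|_1\leq\epsilon$. For classical variables, this is a bound on the total variation distance.
\end{definition}

Let $Y$ be a uniform $m$-bit string and $V$ a classical or quantum system. If $Y$ can be decoded from $V$ with error probability at most $\epsilon\leq\frac12$, Fano's inequality gives
\begin{align}\label{fano}
H(Y|V)\leq\epsilon m+h(\epsilon).
\end{align}
If $(Y,V)$ is $\epsilon$-close to a state in which $Y$ is uniform and independent of $V$, the continuity bound of \cite{winter} gives
\begin{align}\label{continuity}
H(Y|V)\geq(1-2\epsilon)m-(1+\epsilon)h\left(\tfrac{\epsilon}{1+\epsilon}\right).
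\end{align}

\begin{definition}[GHZ measurement]
The $N$-party GHZ state is $(\ket{0\cdots0}+\ket{1\cdots1})/\sqrt2$. A party measures its qubit \emph{at angle} $\phi$ by applying $\mathrm{diag}(1,e^{2\mathrm{i}\phi})$, then the Hadamard gate, and then reading the qubit.
\end{definition}

\begin{lemma}\label{ghz}
If party $n$ measures at angle $\phi_n$, the $N$ outcomes have odd parity with probability $\sin^2(\phi_1+\cdots+\phi_N)$.
\end{lemma}

\begin{IEEEproof}
Let $\Phi=\sum_n\phi_n$. Each of the $2^{N-1}$ strings of odd parity has amplitude $2^{-(N+1)/2}(1-e^{2\mathrm{i}\Phi})$, and hence probability $2^{1-N}\sin^2\Phi$.
\end{IEEEproof}

We also need the following special case of the $N$-sum box \cite{nsumbox}.

\begin{lemma}\label{twosums}
Let $N\geq2$ and $\F=\mathrm{GF}(2^r)$ with $r\geq2$. Suppose that party $n$ holds $\alpha_n,\alpha_n'\in\F$. With shared entanglement, the parties can convey $\sum_n\alpha_n$ and $\sum_n\alpha_n'$ to a receiver without error by sending $r$ qubits each.
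\end{lemma}

\begin{IEEEproof}
Since $|\F|\geq4$, there are non-zero $v_1,\ldots,v_N\in\F$ with zero sum. The parties share $|\F|^{-1/2}\sum_{a\in\F}\ket{a,\ldots,a}$. Party $n$ applies $\ket a\mapsto(-1)^{\tr(a\alpha_n')}\ket{a+\alpha_n/v_n}$, where $\tr$ is the field trace. Every basis state $\ket{a_1,\ldots,a_N}$ in the result has $\sum_nv_na_n=\sum_n\alpha_n$, so this sum can be read without disturbance. For each $c\in\F$, the state is also an eigenvector of the shift of all registers by $c$, with eigenvalue $(-1)^{\tr(c\sum_n\alpha_n')}$. These shifts commute, and their eigenvalues determine $\sum_n\alpha_n'$.
\end{IEEEproof}

\section{Problem Formulation}

There are $N\geq2$ databases and $K\geq2$ independent uniform messages $W=(W_1,\ldots,W_K)$ of $L$ bits each. Database $n$ holds classical storage $S_n$. The tuple $(S_1,\ldots,S_N)$ is an arbitrary randomized function of $W$, so it may contain any amount of common or private randomness. The storage is $X$-secure, that is,
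\begin{align}\label{security}
I(W;S_{\mathcal X})=0,\quad|\mathcal X|\leq X.
\end{align}
For $X=0$, the messages may be replicated. The databases may also share an entangled state that is independent of the messages and the storage.

Database $n$ accepts queries from a finite set $\cq_n$, and treats any other string as a fixed element of $\cq_n$. To retrieve $W_\theta$, an honest user draws $Q^{[\theta]}\in\cq_1\times\cdots\times\cq_N$. The index $\theta$ is uniform, and $(\theta,Q^{[\theta]})$ is independent of the messages and of everything the databases hold. A tuple in the support of $Q^{[k]}$ is called \emph{honest for} $k$.

All queries are sent at once. On receiving $q_n$, database $n$ applies a local operation depending on $(q_n,S_n)$ and returns a system $A_n$ of a fixed size, $d_n$ bits or qubits. We write $\rho_{q,w}$ for the joint state of the answers when the query tuple is $q$ and $W=w$. This state is the user's whole view. In particular, as in \cite{source}, the user has no access to the storage.

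The index must be hidden from any $T$ colluding databases,
\begin{align}\label{privacy}
I(\theta;Q^{[\theta]}_{\mathcal T})=0,\quad|\mathcal T|\leq T.
\end{align}
An eavesdropper may tap different links in the two directions, and must learn nothing,
\begin{align}\label{eve}
I(\theta,W;Q^{[\theta]}_{\mathcal E_1},A_{\mathcal E_2})=0,\quad|\mathcal E_1|,|\mathcal E_2|\leq E.
\end{align}

\begin{definition}[$\epsilon$-scheme]\label{scheme}
An $\epsilon$-scheme satisfies \eqref{security}--\eqref{eve} and the following two conditions.
\begin{enumerate}
\item \emph{Correctness.} For every $k$, every $q$ that is honest for $k$, and every $w$, the user decodes $w_k$ with error probability at most $\epsilon$.
\item \emph{Symmetric privacy against a dishonest user.} For every $q\in\cq_1\times\cdots\times\cq_N$, there are an index $k(q)$ and states $\sigma_{q,v}$, $v\in\{0,1\}^L$, such that
\begin{align}\label{symmetric}
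\tfrac12\big\|\rho_{q,w}-\sigma_{q,w_{k(q)}}\big\|_1\leq\epsilon\quad\text{for all }w.
\end{align}
\end{enumerate}
\end{definition}

The rate of a scheme is $L/(d_1+\cdots+d_N)$. A number $R$ is achievable if an $\epsilon$-scheme of rate at least $R$ exists for every $\epsilon>0$. The supremum of the achievable rates is denoted by
\begin{itemize}
\item $C$, for classical answers without entanglement,
\item $C_{\mathrm{ent}}$, for classical answers with entanglement,
\item $C_Q$, for quantum answers with entanglement.
\end{itemize}
Throughout the paper, $\max(T,E)=N-1$. By \eqref{privacy} or \eqref{eve}, the distribution of any $N-1$ queries then does not depend on $\theta$.

\section{Main Results}

The first theorem is the classical benchmark. The second is our main result.

\begin{theorem}\label{classical}
Let $\max(T,E)=N-1$ and $K\geq3$. Then $C\leq\frac{2}{3N}$ for every $X$, with equality for $X=0$.
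\end{theorem}

\begin{theorem}\label{main}
Let $\max(T,E)=N-1$, $K\geq3$ and $X=0$. Put
\begin{align}\label{kappa}
\kappa=\begin{cases}(2K-1)/K^2,&N=2,\\1/K,&N\geq3.\end{cases}
\end{align}
Then
\begin{align}
\frac{2}{(3-\kappa)N}&\leq C_{\mathrm{ent}}\leq\frac1N,\label{ent_bound}\\
\frac{4}{(3-\kappa)N}&\leq C_Q\leq\frac2N.\label{q_bound}
\end{align}
In particular, $C_{\mathrm{ent}}>C$ and
\begin{align}
2<\frac{6}{3-\kappa}\leq\frac{C_Q}{C}\leq3.
\end{align}
Moreover, every $R<\frac{2}{(3-\kappa)N}$ is attained, for arbitrarily large $L$, by $\epsilon$-schemes with classical answers that use $O(\log\frac1\epsilon)$ GHZ states. The implied constant depends only on $N$, $K$ and $R$.
\end{theorem}

\begin{remark}
For $N=2$ and $K=3$, we have $C=\frac13$, $C_{\mathrm{ent}}\geq\frac9{22}$ and $C_Q\geq\frac9{11}$. For $N=2$ and $K=4$, we have $C=\frac13$ and $C_Q\geq\frac{32}{41}$. The guaranteed excess over a gain of two is of order $1/K$.
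\end{remark}

\begin{remark}\label{two_messages}
Three messages are necessary. For $K=2$, $X=0$ and $\max(T,E)=N-1$, we show that $C=C_{\mathrm{ent}}=\frac1N$ and $C_Q=\frac2N$.
\end{remark}

\begin{remark}
Super-dense coding consumes entanglement in proportion to the download that it saves. In \eqref{ent_bound}, for a fixed $\epsilon$, a fixed number of GHZ states saves a constant fraction of an arbitrarily long download.
\end{remark}

Call a scheme an \emph{$N$-sum box scheme} if the databases compute classical symbols from their queries and storage, and the only quantum step is to pass these symbols through fixed $N$-sum boxes. The quantum scheme of \cite{source} has this form.

\begin{corollary}\label{box}
Under the assumptions of Theorem~\ref{main}, $N$-sum box schemes achieve no rate above $\frac{4}{3N}$. They therefore do not achieve $C_Q$.
\end{corollary}

\begin{theorem}\label{secure}
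Let $\max(T,E)=N-1$, $K\geq3$ and $1\leq X<N$. Then
\begin{align}
C_{\mathrm{ent}}&\geq\frac1N\left(\frac32-\frac1{2K}+\frac{K}{N-X}\right)^{-1},\label{x_ent}\\
C_Q&\geq\frac1N\left(\frac34-\frac1{4K}+\frac{K}{N-X}\right)^{-1}.\label{x_q}
\end{align}
Hence $C_{\mathrm{ent}}>C$ if $N-X>2K^2$, and $C_Q>2C$ if $N-X>4K^2$.
\end{theorem}

\section{Achievable Scheme}

We first reduce retrieval to a test that involves only the queries. We then give a classical test and an entangled test. We take $X=0$ until Section~\ref{storage}.

\subsection{From Parity Tests to Retrieval Schemes}

\begin{definition}[Query system]
A query system consists of a finite label set $\Gamma$, a map $\tau:\Gamma\to[K]$, an even integer $J$, query sets $\cq_n\subseteq\Z_J^\Gamma$, and honest query distributions, such that:
\begin{enumerate}
\item the distribution of any $N-1$ queries does not depend on $\theta$,
\item if $q$ is honest for $\theta$, then $\sum_nq_n=e_\gamma$ for some $\gamma$ with $\tau(\gamma)=\theta$.
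\end{enumerate}
A tuple $q\in\cq_1\times\cdots\times\cq_N$ is \emph{regular} if $\sum_nq_n=e_\gamma$ for some $\gamma\in\Gamma$, and \emph{irregular} otherwise.
\end{definition}

\begin{definition}[Parity test]
In a parity test with a finite index set $\ci$, database $n$ produces $b_n\in\{0,1\}^{\ci}$ using only its query and its share of the entangled state. Let $z=b_1\oplus\cdots\oplus b_N$, and let $|z|$ be its Hamming weight. For integers $0\leq u<\ell$, the test is a $(u,\ell,\epsilon)$-test if
\begin{align}
\Pr(|z|>u)&\leq\epsilon\quad\text{for every honest }q,\\
\Pr(|z|<\ell)&\leq\epsilon\quad\text{for every irregular }q.
\end{align}
\end{definition}

No database learns the result of the test. The next lemma shows that the databases can nevertheless act on it.

\begin{lemma}\label{reduction}
Suppose that a query system has a $(u,\ell,\epsilon)$-test. For every $r\geq2$ with $2^r\geq\ell+|\ci|$, there is an $\epsilon$-scheme with $L=(\ell-u)r$ in which each database sends $\ell r+|\ci|$ bits. It uses no entanglement beyond that of the test. With additional entanglement, $\lceil\ell/2\rceil r+|\ci|$ qubits per database suffice.
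\end{lemma}

\begin{IEEEproof}
Let $\F=\mathrm{GF}(2^r)$ and regard $W_k$ as a vector in $\F^{\ell-u}$. Choose vectors $f_1,\ldots,f_{\ell-u}$ and $g_s$, $s\in\ci$, of the form $(1,a,\ldots,a^{\ell-1})$ with distinct $a\in\F$. Any $\ell$ or fewer of them are linearly independent. Put $F(W_k)=\sum_iW_{k,i}f_i$.

The common randomness has two independent parts. The first consists of independent uniform symbols $Z_s\in\F$, $s\in\ci$. The second consists of masks $P_1,\ldots,P_N$ in the additive group $\F^\ell\times\Z_2^{\ci}$, uniform subject to $\sum_nP_n=0$. Database $n$ runs the test, computes
\begin{align}\label{answer}
Y_n=\sum_{\gamma\in\Gamma}q_n(\gamma)F(W_{\tau(\gamma)})+\sum_{s\in\ci}b_n(s)Z_sg_s,
\end{align}
and sends $A_n=(Y_n,b_n)+P_n$. In \eqref{answer}, the coefficient $q_n(\gamma)$ is reduced modulo two, which is well defined because $J$ is even. Since $\F$ has characteristic two, $\sum_nA_n=(Y,z)$, where
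\begin{align}\label{sum}
Y=\sum_{\gamma\in\Gamma}\Big(\sum_nq_n(\gamma)\Big)F(W_{\tau(\gamma)})+\sum_{s:z(s)=1}Z_sg_s.
\end{align}
Conditioned on everything except the masks, the answers are uniform subject to this sum. Thus the user's view is a fixed randomized function of $(Y,z)$. Also, for a fixed $q$, the vector $z$ is independent of the messages and of the symbols $Z_s$.

\emph{User privacy and eavesdroppers.} Condition \eqref{privacy} holds for every query system. Any $N-1$ answers are uniform and independent of $(\theta,W,Q^{[\theta]})$, and any $N-1$ queries are independent of $(\theta,W)$. This gives \eqref{eve}.

\emph{Correctness.} If $q$ is honest for $\theta$, the first term of \eqref{sum} is $F(W_\theta)$. The user knows $z$. When $|z|\leq u$, the vector $Y$ is a combination of at most $\ell$ known, linearly independent vectors, and its coefficients on the $f_i$ form $W_\theta$. Decoding therefore fails with probability at most $\epsilon$.

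\emph{Symmetric privacy.} If $q$ is regular with $\sum_nq_n=e_\gamma$, the distribution of $(Y,z)$ depends only on $w_{\tau(\gamma)}$. Now let $q$ be irregular. Given any $z$ with $|z|\geq\ell$, the second term of \eqref{sum} is uniform on $\F^\ell$, and so is $Y$. Hence, for every $w$, the pair $(Y,z)$ is $\epsilon$-close to a pair consisting of an independent uniform vector and $z$. The latter distribution does not depend on $w$. This gives \eqref{symmetric}.

\emph{Quantum answers.} The user needs only $\sum_nA_n$. The databases pair up the $\ell$ field symbols of their answers, padding with a zero if $\ell$ is odd, and send each pair as in Lemma~\ref{twosums}. They send the remaining $|\ci|$ bits as basis states. The quantum answers of any set of databases are the output of a fixed channel applied to the classical answers of that set. By data processing, \eqref{eve} and \eqref{symmetric} continue to hold.
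\end{IEEEproof}

The cost $|\ci|$ of reporting the test does not grow with $r$. As $r\to\infty$, the two rates in Lemma~\ref{reduction} tend to
\begin{align}\label{rates}
\frac{\ell-u}{N\ell}\qquad\text{and}\qquad\frac{\ell-u}{N\lceil\ell/2\rceil}.
\end{align}
The goal is therefore a test with a large ratio $\ell/u$.

\subsection{Two Query Systems}

\emph{System I (any $N$).} Let $\Gamma=[K]$ and $\tau(k)=k$. The set $\cq_1$ consists of the vectors in $\Z_J^K$ whose entries sum to $1$. For $n\geq2$, the set $\cq_n$ consists of the vectors whose entries sum to $0$. An honest user draws $q$ uniformly from $\cq_1\times\cdots\times\cq_N$ subject to $\sum_nq_n=e_\theta$. Every choice of $N-1$ queries has exactly one completion for each $\theta$. Hence any $N-1$ queries are uniform on the product of their query sets, whatever $\theta$ is. For \emph{every} tuple, honest or not, $x=\sum_nq_n$ satisfies
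\begin{align}\label{constraint1}
\sum_{k}x(k)=1\pmod J.
\end{align}

\emph{System II ($N=2$).} Let $\Gamma=[K]\times[K]$, so that queries are $K\times K$ matrices. Let $\tau(i,j)$ be the element of $[K]$ congruent to $i+j$ modulo $K$. Define two families of sets:
\begin{itemize}
\item $\cq_1^i$ contains the matrices with row sum vector $e_i$ and column sum vector $e_K$,
\item $\cq_2^j$ contains the matrices with row sum vector $0$ and column sum vector $e_j-e_K$.
\end{itemize}
Let $\cq_1=\bigcup_i\cq_1^i$ and $\cq_2=\bigcup_j\cq_2^j$. Database $1$ can read $i$ from its query, and database $2$ can read $j$.

An honest user draws $i$ uniformly and chooses $j$ so that $\tau(i,j)=\theta$. It then draws $q_1$ uniformly from $\cq_1^i$ and sets $q_2=e_{(i,j)}-q_1$. The set $\cq_1^i$ contains $e_{(i,K)}$, and $q_1\mapsto e_{(i,j)}-q_1$ is a bijection from $\cq_1^i$ to $\cq_2^j$. Hence $q_2$ is uniform on $\cq_2^j$ given $(i,j)$. Each of $i$ and $j$ is uniform for every $\theta$, so neither query alone depends on $\theta$.

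For every tuple in $\cq_1^i\times\cq_2^j$, the matrix $x=q_1+q_2$ satisfies
\begin{align}\label{constraint2}
\sum_{c}x(\cdot,c)=e_i,\quad\sum_{a}x(a,\cdot)=e_j\pmod J.
\end{align}

\subsection{Achievable Scheme in the Classical Setting}\label{classical_scheme}

Use System I with $J=2$. By \eqref{constraint1}, $x$ has odd weight, so it has weight $1$ if $q$ is regular and weight at least $3$ otherwise. Taking $b_n=q_n$ gives a $(1,3,0)$-test. By \eqref{rates}, $C\geq\frac{2}{3N}$.

If $K=2$, every tuple is regular, and the test with $\ci=\emptyset$ is a $(0,2,0)$-test. This gives $C\geq\frac1N$ and $C_Q\geq\frac2N$, as claimed in Remark~\ref{two_messages}.

\subsection{Achievable Scheme in the Entangled Setting}\label{entangled_scheme}

Let $K\geq3$, and let $J>2K+1$ be even. Database $n$ computes an \emph{offset} $o_n\in\mathbb R^\Gamma$ from its own query. In System I, we set
\begin{align}
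o_1(k)=\tfrac1K,\quad o_n=0\text{ for }n\geq2,\quad\kappa=\tfrac1K.
\end{align}
In System II, we set $\kappa=\frac{2K-1}{K^2}$ and
\begin{align}
o_1(a,c)=\frac{\mathbf 1\{a=i\}}{K}-\frac1{K^2},\quad o_2(a,c)=\frac{\mathbf 1\{c=j\}}{K}.
\end{align}
Let $o=\sum_no_n$. In both systems, all entries of $o$ lie in $(-1,1)$. The point $o$ is the shortest real solution of the constraints on $x$, as the next lemma shows. The same centering underlies the standard realization of crystal lattices \cite{kotani_sunada}.

\begin{lemma}\label{centering}
Suppose that $y\in\mathbb R^\Gamma$ satisfies the constraints of the system, \eqref{constraint1} or \eqref{constraint2}, as equalities of real numbers. Then
\begin{align}
\|y-o\|_2^2=\|y\|_2^2-\kappa.
\end{align}
\end{lemma}

\begin{IEEEproof}
In System I, $\langle y,o\rangle=\frac1K$. In System II, the $i$th row, the $j$th column and the whole matrix $y$ each sum to $1$, so $\langle y,o\rangle=\frac2K-\frac1{K^2}$. Thus $\langle y,o\rangle=\kappa$ in both systems.

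The vector $o$ itself satisfies the constraints. This is immediate in System I. In System II, its $a$th row sums to $\mathbf 1\{a=i\}-\frac1K+\frac1K$, and its $c$th column likewise sums to $\mathbf 1\{c=j\}$. Taking $y=o$ gives $\|o\|_2^2=\kappa$. Expanding $\|y-o\|_2^2$ completes the proof.
\end{IEEEproof}

\emph{The test.} The databases share one GHZ state for each index in $\ci=\Gamma\times[t]$. For an index with label $\gamma$, database $n$ measures its qubit at the angle
\begin{align}
\phi_n(\gamma)=\frac\pi J\big(q_n(\gamma)-o_n(\gamma)\big),
\end{align}
and records the outcome in $b_n$. The choice of the integer representing $q_n(\gamma)$ changes this angle only by a multiple of $\pi$, which does not affect the measurement. By Lemma~\ref{ghz}, $|z|$ is a sum of $t|\Gamma|$ independent bits and has mean $t\mu(q)$, where
\begin{align}\label{mu}
\mu(q)=\sum_{\gamma\in\Gamma}\sin^2\left(\frac\pi J\big(x(\gamma)-o(\gamma)\big)\right).
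\end{align}

\begin{lemma}\label{gap}
Every honest $q$ has $\mu(q)\leq\mu_0$, and every irregular $q$ has $\mu(q)\geq\mu_1$, where
\begin{align}
\mu_0=(1-\kappa)\frac{\pi^2}{J^2},\qquad\mu_1=\frac{3-\kappa}{4}\sin^2\frac{2\pi}{J}.
\end{align}
\end{lemma}

\begin{IEEEproof}
If $q$ is honest, $x$ is represented by a unit vector that satisfies the constraints over the reals. The first claim follows from Lemma~\ref{centering} and $\sin^2\phi\leq\phi^2$.

Let $q$ be irregular. Choose an integer vector $y\equiv x\pmod J$ with $|y(\gamma)-o(\gamma)|\leq J/2$ for all $\gamma$. We may replace $x$ by $y$ in \eqref{mu}. If $|y(\gamma)-o(\gamma)|\geq2$ for some $\gamma$, then that term alone is at least $\sin^2\frac{2\pi}J\geq\mu_1$.

Otherwise, $|y(\gamma)-o(\gamma)|<2$ for all $\gamma$, and hence $|y(\gamma)|\leq2$. Each constraint says that a sum of $K$ entries of $y$ is congruent to $0$ or $1$ modulo $J$. The two sides differ by at most $2K+1<J$, so they are equal. Thus Lemma~\ref{centering} applies to $y$, and the entries of $y$ sum to $1$.

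An integer and its square have the same parity, so $\|y\|_2^2$ is odd. If it were $1$, then $y$ would equal some $e_\gamma$, and $q$ would be regular. Therefore $\|y\|_2^2\geq3$, and
\begin{align}
\|y-o\|_2^2\geq3-\kappa.
\end{align}
By concavity of the sine, $|\sin\frac{\pi v}J|\geq\frac{|v|}{2}\sin\frac{2\pi}J$ for $|v|\leq2$. Applying this to each term of \eqref{mu} gives $\mu(q)\geq\mu_1$.
\end{IEEEproof}

\begin{remark}
Take System I with $K=3$. The honest sum $(1,0,0)$ is at squared distance $\frac23$ from $o$. The cheating sum $(1,-1,1)$, which would reveal $W_1+W_2+W_3$, is at squared distance $\frac83$. The ratio is $4$, compared with $3$ for the classical test. System II raises it to $\frac{11}{2}$.
\end{remark}

We can now prove the lower bounds in Theorem~\ref{main}. As $J\to\infty$,
\begin{align}\label{limit}
1-\frac{\mu_0}{\mu_1}\longrightarrow1-\frac{1-\kappa}{3-\kappa}=\frac{2}{3-\kappa}.
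\end{align}
Fix $0<R<\frac{2}{(3-\kappa)N}$. By \eqref{limit}, we can choose $J$ and $0<\delta<\mu_1$ so that
\begin{align}\label{slack}
1-\frac{\mu_0+\delta}{\mu_1-\delta}>NR.
\end{align}
Set
\begin{align}
u=\lceil t(\mu_0+\delta)\rceil,\qquad\ell=2\left\lfloor\frac{t(\mu_1-\delta)}{2}\right\rfloor.
\end{align}
By \eqref{slack}, there is a $t_0$, depending only on $N$, $K$ and $R$, such that $\ell>0$ and $1-u/\ell>NR$ for all $t\geq t_0$.

Hoeffding's inequality \cite{hoeffding} states that a sum of $m$ independent bits deviates from its mean by at least $a$, in a given direction, with probability at most $e^{-2a^2/m}$. With Lemma~\ref{gap}, it shows that the GHZ test is a $(u,\ell,\epsilon)$-test whenever
\begin{align}
t\geq\max\left\{t_0,\frac{|\Gamma|}{2\delta^2}\ln\frac1\epsilon\right\}.
\end{align}
Take the least such $t$. Since $\ell$ is even, Lemma~\ref{reduction} and \eqref{rates} give, for all large $r$, an $\epsilon$-scheme of rate at least $R$ with classical answers and one of rate at least $2R$ with quantum answers. The first uses $t|\Gamma|=O(\log\frac1\epsilon)$ GHZ states, regardless of $r$.

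Using System II for $N=2$ and System I for $N\geq3$ gives the lower bounds in \eqref{ent_bound} and \eqref{q_bound}, and the last claim of Theorem~\ref{main}.

\subsection{Achievable Scheme with Secure Storage}\label{storage}

We prove \eqref{x_ent} and \eqref{x_q} by encrypting the messages. Use System I and a field $\F$ with at least $N$ elements. Draw independent uniform keys $G_1,\ldots,G_K\in\F^{\ell-u}$, and store all the ciphertexts $\widehat W_k=W_k+G_k$ at every database.

The keys are stored with standard ramp secret sharing. Split the $K(\ell-u)$ key symbols into groups of $N-X$, padding the last group with zeros. For each group, form a polynomial of degree less than $N$. Its $X$ lowest coefficients are fresh uniform symbols, and its other coefficients are the symbols of the group. Database $n$ stores the value of each polynomial at a point $a_n$, where $a_1,\ldots,a_N$ are distinct.

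The shares of any $X$ databases are uniform and independent of the keys and messages. The ciphertexts together with these shares are therefore independent of $W$. The common randomness of Lemma~\ref{reduction} is drawn independently of all of this, so \eqref{security} holds.

For retrieval, the databases run the scheme of Section~\ref{entangled_scheme} on the ciphertexts. Each database also sends all of its key shares, as bits or as basis states. The three remaining conditions are checked as follows.
\begin{itemize}
\item An honest user recovers $\widehat W_\theta$ and all the keys, and hence $W_\theta$.
\item Fix any $q$ and condition on the polynomials. The rest of the view is $\epsilon$-close to a state that depends only on $w_{k(q)}+G_{k(q)}$. Averaging over the polynomials gives \eqref{symmetric}.
\item For any $N-1$ databases, the first parts of the answers are independent of the index, the queries, the messages and the polynomials jointly. The key shares are independent of $(\theta,W,Q^{[\theta]})$. This gives \eqref{eve}.
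\end{itemize}
The shares add $\lceil K(\ell-u)/(N-X)\rceil r$ bits or qubits to each answer. Divided by $L$, this tends to $K/(N-X)$ as $t\to\infty$. With $\kappa=\frac1K$, the remaining download per database, divided by $L$, can be made arbitrarily close to $\frac32-\frac1{2K}$ bits or $\frac34-\frac1{4K}$ qubits. This proves \eqref{x_ent} and \eqref{x_q}. Comparing these bounds with $C\leq\frac2{3N}$, which is proved next, gives the rest of Theorem~\ref{secure}.

\section{Converse}

Fix an $\epsilon$-scheme with $\epsilon<\frac14$ and any $X$. In this section, $o(L)$ denotes a quantity of absolute value at most $\eta(\epsilon)L$, for a universal function $\eta$ with $\eta(\epsilon)\to0$ as $\epsilon\to0$.

\begin{lemma}\label{missing}
In each of the three settings, if $q$ is honest for $k$ and $V$ consists of at most $N-1$ of the answers to $q$, then $H(W_k|V)\geq L-o(L)$.
\end{lemma}

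\begin{IEEEproof}
Take $k'\neq k$. The distribution of any $N-1$ queries does not depend on the index, so some $q'$ that is honest for $k'$ agrees with $q$ at the databases contributing to $V$. The joint state of $(W,V)$ is the same under $q$ and $q'$.

We claim that $k(q')=k'$. Otherwise, \eqref{symmetric} would bound the probability of decoding $W_{k'}$ under $q'$ by $2^{-L}+\epsilon<1-\epsilon$, contradicting correctness. By \eqref{symmetric}, $(W_k,V)$ is therefore $\epsilon$-close to a state in which $W_k$ is uniform and independent of $V$. Now apply \eqref{continuity}.
\end{IEEEproof}

\subsection{Converse in the Classical Setting}

Let $K\geq3$. We show that any two databases, say $1$ and $2$, satisfy
\begin{align}\label{bell}
d_1+d_2\geq3L-o(L).
\end{align}
Take a tuple $q^{(2)}=(q_1,q_2,\ldots,q_N)$ that is honest for $2$. As in the proof of Lemma~\ref{missing}, there are $q_1'$ and $q_2'$ such that
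\begin{align}
q^{(1)}=(q_1',q_2,\ldots,q_N),\quad q^{(3)}=(q_1,q_2',\ldots,q_N)
\end{align}
are honest for $1$ and $3$, respectively.

Without entanglement, we may include all of the databases' randomness in the storage. Every answer is then a function of the query and the storage, so answers to different queries have a joint distribution. Let $A,A'$ be the answers of database $1$ to $q_1,q_1'$, and let $B,B'$ be the answers of database $2$ to $q_2,q_2'$. Let $D$ be the answers of the other databases, if there are any. Put
\begin{align}
U=(A,B),\qquad V=(A',B',D),
\end{align}
and
\begin{align}
V_1=(A',D),\qquad V_2=D,\qquad V_3=(B',D).
\end{align}
For each $k\in[3]$, $V_k$ consists of at most $N-1$ answers to $q^{(k)}$, while $(U,V_k)$ contains all of them. By Lemma~\ref{missing} and \eqref{fano},
\begin{align}\label{first}
I(U;W_k|V_k)\geq L-o(L).
\end{align}

The variable $V$ is the view of a user who sends the spliced tuple $\tilde q=(q_1',q_2',q_3,\ldots,q_N)$. Let $k=k(\tilde q)$ if this index lies in $[3]$, and let $k=1$ otherwise. Let $W'$ be the pair of messages with indices in $[3]\setminus\{k\}$. By \eqref{symmetric}, $(W',V,W_k)$ is $\epsilon$-close to a triple in which $W'$ is uniform and independent of $(V,W_k)$. On the other hand, $W'$ can be decoded from $(U,V)$ with error probability at most $2\epsilon$. By \eqref{fano} and \eqref{continuity},
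\begin{align}\label{second}
I(U;W'|V,W_k)\geq2L-o(L).
\end{align}
Since $V_k$ is part of $V$,
\begin{align}
d_1+d_2&\geq H(U|V_k)\\
&=I(U;W_k|V_k)+H(U|V_k,W_k)\\
&\geq I(U;W_k|V_k)+H(U|V,W_k)\\
&\geq I(U;W_k|V_k)+I(U;W'|V,W_k).
\end{align}
Substituting \eqref{first} and \eqref{second} gives \eqref{bell}. Averaging \eqref{bell} over all pairs of databases gives $\sum_nd_n\geq N(\frac32L-o(L))$. Letting $\epsilon\to0$ yields $C\leq\frac2{3N}$. With Section~\ref{classical_scheme}, this proves Theorem~\ref{classical}.

\begin{remark}
For classical answers, the only property of unentangled databases used above is that $A,A',B,B',D$ have a joint distribution for each value of $W$. Thus \eqref{bell} is a Bell inequality. For small enough $\epsilon$, the scheme of Section~\ref{entangled_scheme} violates it by an amount linear in $L$.
\end{remark}

\begin{IEEEproof}[Proof of Corollary~\ref{box}]
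An $N$-sum box takes two field symbols per transmitted qudit. Its output is a fixed linear function $\mathbf Ma$ of the vector $a$ of all inputs, and the received state is a basis state labeled by $\mathbf Ma$ \cite{nsumbox}. Replace each use of a box by the classical transmission of $a+\xi$, where $\xi$ is fresh common randomness that is uniform on $\ker\mathbf M$. Each database sends its own coordinates of $a+\xi$.

The new view determines $\mathbf Ma$, and it is a randomized function of $\mathbf Ma$. Hence correctness and \eqref{symmetric} are preserved, the queries are unchanged, and the download doubles. The proof of \eqref{bell} uses only correctness, \eqref{symmetric} and the privacy of any $N-1$ queries. The original rate is therefore at most $2\cdot\frac{2}{3N}$ in the limit $\epsilon\to0$.
\end{IEEEproof}

\subsection{Converse in the Entangled Setting}

Let $K\geq2$. Fix a tuple that is honest for $1$, and let $A_{-n}$ denote all the answers except $A_n$. By Lemma~\ref{missing} and \eqref{fano},
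\begin{align}
L-o(L)\leq I(W_1;A_n|A_{-n}).
\end{align}
The right side is at most $d_n$ for classical answers and at most $2d_n$ for quantum answers. Summing over $n$ gives $C_{\mathrm{ent}}\leq\frac1N$ and $C_Q\leq\frac2N$. These are the honest-user capacities of \cite{wang_skoglund} and \cite{qtpir}. This completes the proofs of Theorem~\ref{main} and Remark~\ref{two_messages}.

\begin{remark}
The bound $C_{\mathrm{ent}}\leq\frac1N$ cannot be lowered using the no-signaling principle alone. Consider a box that outputs $N$ bits, uniform subject to having odd parity exactly when $q$ is irregular. It is no-signaling, and it would act as a $(0,1,0)$-test in Lemma~\ref{reduction}, giving rates that tend to $\frac1N$.
\end{remark}

\section{Conclusions}

We studied one-round SPIR with a dishonest user when all but one of the databases collude or are eavesdropped. With replicated storage and at least three messages, entanglement helps in two ways whose gains multiply. Bell nonlocality lowers the cost of guarding against malformed queries, and super-dense coding then halves the download. The total gain exceeds two, so the $N$-sum box alone does not achieve the quantum capacity. The separation also holds with $X$-secure storage when $N-X>4K^2$.

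We have not determined $C_{\mathrm{ent}}$ or $C_Q$ for $K\geq3$. For two databases with three replicated messages, the gain $C_Q/C$ lies between $\frac{27}{11}$ and $3$. It is also open whether the gain stays bounded away from two as $K\to\infty$, and whether it can exceed two when the error and leakage must be exactly zero.

\end{document}
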